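# Gradient Training of Linear Classifiers Can Pay Quadratically for Group Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples one-pass gradient training needs, in the worst case, to learn a minority group of proportion ε. The model is a binary linear softmax classifier started at zero. The inputs are bounded and linearly separable, and the minority has a margin. For every monotone bound on the margin distribution of the majority, we find the minimax minority error up to universal constants.

The sample size is of order $\varepsilon^{-1}$ if the majority has a fixed margin, $\varepsilon^{-3/2}$ under a linear bound on its mass near the boundary, and $\varepsilon^{-2}$ in general. No preset choice of learning rates, batch sizes, momentum, decoupled weight decay or averaging improves these orders. The lower bound extends to full-batch descent with small steps and any number of epochs. When the minority margin is at most of order $(\ln n)^{-1/2}$ for $n$ examples, it also extends to learning rates chosen from the past by an arbitrary rule. In contrast, for a fixed minority margin, a nonlinear polynomial-time learner needs only $\varepsilon^{-1-o(1)}$ examples and no group labels.

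## 1 Problem Statement

We ask how much training it takes to learn a rare group. Examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$ are drawn from
$$P=(1-\varepsilon)P_{\rm maj}+\varepsilon P_{\rm min},\qquad 0<\varepsilon\le \tfrac12 .$$
The dimension is arbitrary and $\|\mathbf x\|\le1$, so any fixed feature map is allowed. Write $\mathbf z=y\mathbf x$ and $\psi(v)=1/(1+e^v)$. A linear softmax classifier gives the wrong label probability $1-p_y(\mathbf x,\theta)=\psi(\langle\theta,\mathbf z\rangle)$, and its cross-entropy loss has gradient $-\psi(\langle\theta,\mathbf z\rangle)\mathbf z$. We use two measures of minority error:
$$\mathcal E_{\rm min}(\theta)=\mathbb E_{P_{\rm min}}[1-p_y(\mathbf x,\theta)],\qquad \mathcal E^{01}_{\rm min}(\theta)=P_{\rm min}(\langle\theta,\mathbf z\rangle\le0)\le2\,\mathcal E_{\rm min}(\theta).$$

Lompo and Kenfack propose that the minority error after $t$ gradient steps is proportional to $1/(\varepsilon t)$. They derive this law in a planar model where both groups have a margin and the two groups are orthogonal. Under that law, imbalance only dilutes the minority, and a factor $1/\varepsilon$ of extra training compensates for it. We show that majority examples near the decision boundary impose a second cost, which can be much larger.

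**Distributions.** Fix $0<\mu\le\frac1{16}$ and a nondecreasing function $F:(0,\frac1{16}]\to[0,1]$. Let $\mathcal P(\varepsilon,\mu,F)$ be the set of mixtures for which there is a vector $u$, with $\|u\|\le1$, whose margin $m=\langle u,\mathbf z\rangle$ satisfies
$$P(m>0)=1,\qquad P_{\rm min}(m\ge\mu)=1,\qquad P_{\rm maj}(m<\gamma)\le F(\gamma)\quad\text{for }0<\gamma\le\tfrac1{16}.$$
For a sample size $n$, define
$$\Lambda_n=\inf_{0<\gamma\le1/16}\max\Big\{\frac1\gamma,\sqrt{nF(\gamma)}\Big\},\qquad \rho_n=\min\Big\{1,\ \frac1{\mu^2\varepsilon n}+\frac{\Lambda_n}{\mu\varepsilon n}\Big\}.\tag{1}$$

**Algorithms.** Let $\mathbf z_1,\dots,\mathbf z_n$ be training examples drawn from $P$. They are adapted to a filtration $(\mathcal F_t)$, and $\mathbf z_t$ is independent of $\mathcal F_{t-1}$. A *one-pass gradient method* forms
$$\theta_t=\sum_{j\le t}c_j\,\psi(\langle w_j,\mathbf z_j\rangle)\,\mathbf z_j,\qquad 0\le t\le n.\tag{2}$$
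Here the weight $c_j\ge0$ and the query point $w_j$ are $\mathcal F_{j-1}$-measurable, and $w_j$ is a nonnegative combination of $\mathbf z_1,\dots,\mathbf z_{j-1}$. *Plain SGD* is the case $c_j=h$, $w_j=\theta_{j-1}$.

The method is *scheduled* if all the $c_j$ are $\mathcal F_0$-measurable, and its output is then $\theta_n$. Unrolling the updates shows that this covers SGD from zero with any preset learning rates, batch sizes, heavy-ball or Nesterov momentum, decoupled weight decay by factors in $[0,1]$, and iterate averaging. A general one-pass method may choose each learning rate using the past, the distribution $P$, or an independent validation set with group labels.

Our main result is the following.

**Theorem 1.1.** *There is a universal constant $c_0>0$ such that the following holds for all $\varepsilon,\mu,F$ as above and all $n\ge1$.*

*(i) For every $P\in\mathcal P(\varepsilon,\mu,F)$, plain SGD with $h\ge1+\ln n$, stopped at an independent uniform time $\tau\in\{0,\dots,n-1\}$, satisfies $\mathbb E\,\mathcal E_{\rm min}(\theta_\tau)\le5\rho_n$.*

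*(ii) There is a $P\in\mathcal P(\varepsilon,\mu,F)$ on which every scheduled method satisfies $\mathbb E\,\mathcal E^{01}_{\rm min}(\theta_n)\ge c_0\rho_n$.*

*(iii) Suppose $\mu^2\ln(24n)\le1/2560$. On the same $P$, every one-pass gradient method satisfies $\min_{t\le n}\mathcal E^{01}_{\rm min}(\theta_t)\ge c_0\rho_n$ with probability at least $3/4$.*

*(iv) There is a $P'\in\mathcal P(\varepsilon,\mu,F)$ with the following property. With probability at least $3/4$ over $n$ examples, every iterate of full-batch gradient descent on their average loss, started at zero with any step sizes in $[0,4]$, satisfies $\mathcal E^{01}_{\rm min}\ge c_0\rho_n$.*

The method in (i) is scheduled, so $\rho_n$ is the minimax error of scheduled methods under both error measures. The first term in (1) is the usual cost of learning from $\varepsilon n$ examples with margin $\mu$. The second is the interference of the majority. For fixed $\mu$ and a sufficiently small fixed target error, the theorem gives:

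| Majority margins | Minimax minority error (capped at 1) | Examples needed |
|---|---|---|
| bounded below by a constant | $1/(\varepsilon n)$ | $\varepsilon^{-1}$ |
| $F(\gamma)=\gamma$ | $1/(\varepsilon n^{2/3})$ | $\varepsilon^{-3/2}$ |
| $F(\gamma)=\gamma^\beta$ | $1/(\varepsilon n^{(1+\beta)/(2+\beta)})$ | $\varepsilon^{-(2+\beta)/(1+\beta)}$ |
| only positive ($F\equiv1$) | $1/(\varepsilon\sqrt n)$ | $\varepsilon^{-2}$ |

One might suspect that any learner without group labels must pay the second cost. This is not so.

**Theorem 1.2.** *For every even $q\ge4$, the nonlinear one-pass learner of Section 4 satisfies*
$$\mathbb E\,\mathcal E^{01}_{\rm min}\le\frac{5\ln(2n+1)\,n^{1/q}}{\mu^{q-1}\,\varepsilon n}$$
*for every $P\in\mathcal P(\varepsilon,\mu,F)$. It uses no group labels and does not know $\varepsilon$, $\mu$ or $F$. Each round needs only inner products of inputs and linear algebra on matrices of order at most $2n$.*

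Let $q$ be the least even integer that is at least $\max\{4,\sqrt{\ln n/\ln(1/\mu)}\}$. The bound is then at most
$$5\ln(2n+1)\,\mu^{-3}e^{2\sqrt{\ln n\,\ln(1/\mu)}}/(\varepsilon n).$$
This equals $n^{o(1)}/(\varepsilon n)$ whenever $\mu=n^{-o(1)}$.

### Simplified Statement

As usual in minimax bounds, the distributions in Theorem 1.1 depend on $n$ and $\varepsilon$. The exponent $3/2$ already appears for one fixed pair of groups in the plane. We modify the model of Lompo and Kenfack by removing the margin and making the spurious feature stronger than the relevant one.

**Assumption 1.3.** The input is $\mathbf x=(r,s)$, with $r$ uniform on $[-1,1]$ in both groups and $y=\operatorname{sign}(r)$. We have $s=2r$ in the majority and $s=-2r$ in the minority. Inputs are not normalized here.

**Theorem 1.4.** *Under Assumption 1.3, run gradient descent on the population loss from zero, with step $0<h\le1$. For all $0<\varepsilon\le\frac12$ and $ht\ge1$, up to universal constants,*
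$$\mathbb E_{P_{\rm maj}}[1-p_y(\mathbf x,\theta_t)]\asymp(ht)^{-1/3},\qquad \mathbb E_{P_{\rm min}}[1-p_y(\mathbf x,\theta_t)]\asymp\min\big\{1,(\varepsilon^{3/2}ht)^{-1/3}\big\}.$$

**Remark 1.5 (Earlier work).** The $1/t$ decay of the loss on a fixed separable sample is due to Soudry et al. (2018). The exponent $1/3$ for the overall loss without a margin appears in Liu et al. (2026) and Kühn et al. (2026). Theorem 1.4 adds the dependence on ε.

Majority-dominated phases of training are analyzed by Francazi et al. (2023), Bachoc et al. (2025), LaBonte and Muthukumar (2026), and Lezane et al. (2026). The closest statistical results are those of Sagawa et al. (2020), Wang et al. (2022) and Chaudhuri et al. (2023). They exhibit models in which the max-margin classifier does poorly on a minority, and they study reweighting or subsampling as remedies. To our knowledge, neither the rate (1) nor a superlinear lower bound valid for all learning-rate rules was known.

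Part (i) adapts the perceptron argument of Novikoff (1962). Part (iv) borrows the memorization coordinates of Sagawa et al. (2020). The ingredients of Theorem 1.2 are credited in Section 4.

**Remark 1.6 (Scope).** The lower bounds do not cover feature learning, coordinate-wise preconditioners such as Adam, or weights $c_j$ that depend on the current example. Constants have not been optimized.

## 2 Proof of Statement

We prove parts (i)–(iii) of Theorem 1.1 here. Part (iv) is proved in Appendix A, and Theorem 1.4 in Appendix B.

### 2.1 The Upper Bound

**Proposition 2.1.** *In the setting of Theorem 1.1(i),*
$$\mathbb E\,\mathcal E_{\rm min}(\theta_\tau)\le\frac{5(\Lambda_n+1/\mu)}{\mu\varepsilon n},\qquad \mathbb E\,\mathbb E_P[1-p_y(\mathbf x,\theta_\tau)]\le\frac{9(\Lambda_n+1/\mu)^2}{n}.$$

*Proof.* Put $g_t=\psi(\langle\theta_{t-1},\mathbf z_t\rangle)$, $m_t=\langle u,\mathbf z_t\rangle$, $G=\sum_{t\le n}g_t$ and $Y=\sqrt{3\,\mathbb EG+2}$.

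**Step 1: Growth of the weights.** We have $\langle\theta_{t-1},\mathbf z_t\rangle\le\ln(1/g_t)$. Also $g\ln(1/g)\le g\ln n+1/n$ for $g>0$. Expanding $\|\theta_{t-1}+hg_t\mathbf z_t\|^2$ and summing over $t$ gives
$$\|\theta_n\|^2\le2h(G\ln n+1)+h^2G\le h^2(3G+2).$$
Since $\langle u,\theta_n\rangle=h\sum_tg_tm_t$, Jensen's inequality yields
$$\mathbb E\sum_tg_tm_t\le Y.\tag{3}$$

**Step 2: Bounding $Y$.** Fix $0<\gamma\le1/16$ and let $\gamma'=\min(\gamma,\mu)$. Then $g_t\le\mathbf 1\{m_t<\gamma'\}+g_tm_t/\gamma'$, and $P(m<\gamma')\le F(\gamma)$. By (3),
$$Y^2\le3nF(\gamma)+2+3Y(1/\gamma+1/\mu).$$
Hence $Y\le3/\gamma+3/\mu+\sqrt{3nF(\gamma)+2}$. Taking the infimum over $\gamma$ gives $Y\le5(\Lambda_n+1/\mu)$.

**Step 3: The errors.** All margins are positive, so
$$\mathbb E[g_tm_t\mid\mathcal F_{t-1}]\ge\mu\varepsilon\,\mathcal E_{\rm min}(\theta_{t-1}).$$
Summing and using (3) proves the first bound. The left side of the second bound equals $\mathbb EG/n\le Y^2/(3n)$. ∎

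### 2.2 Geometry of the Hard Distribution

We build a majority that keeps supplying new examples of small margin. Each one is misclassified on arrival, and its update moves the classifier slightly against the minority.

For $L\ge1$, let $\sigma^L_i=\frac12(e_i-\mathbf 1/L)\in\mathbb R^L$. These vectors satisfy $\langle\sigma^L_i,\sigma^L_j\rangle=\frac14(\delta_{ij}-1/L)$. Given $0<\gamma\le\mu$, set
$$k=\Big\lfloor\frac1{160\mu^2}\Big\rfloor\ge\frac1{320\mu^2},\qquad J=2\Big\lfloor\frac1{160\gamma^2}\Big\rfloor\in\Big[\frac1{160\gamma^2},\frac1{80\gamma^2}\Big].$$
Draw $y$ uniformly, draw $\mathbf z$ independently from the table below, and set $\mathbf x=y\mathbf z$. The masses $\pi$ and $\eta$ are chosen afterwards.

| $\mathbf z$ | relevant part $\mathbf r$ | spurious part $\mathbf s$ | other coordinates | probability |
|---|---|---|---|---|
| easy majority | $(\frac12,0)$ | $(\frac12,0)$ | $(0,0)$ | $1-\varepsilon-\pi$ |
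| hard majority $a_j$, $j\le J$ | $(0,2\gamma)$ | $(0,4\gamma)$ | $(\sigma^J_j,0)$ | $\pi/J$ each |
| easy minority | $(\frac12,0)$ | $(-\frac12,0)$ | $(0,0)$ | $\varepsilon-\eta$ |
| hard minority $b_i$, $i\le k$ | $(0,2\mu)$ | $(0,-4\mu)$ | $(0,\sigma^k_i)$ | $\eta/k$ each |

All inputs have norm at most 1. The label is the sign of the sum of the two relevant coordinates of $\mathbf x$. The alignment $\langle\mathbf r,\mathbf s\rangle$ is positive on the majority and negative on the minority.

Let $u$ equal $(\frac12,\frac12)$ on the relevant coordinates and zero elsewhere. The four rows then have margins $\frac14,\gamma,\frac14,\mu$. So the distribution belongs to $\mathcal P(\varepsilon,\mu,F)$ whenever
$$0\le\eta\le\varepsilon,\qquad 0\le2\pi\le F(\gamma).\tag{4}$$

**Lemma 2.2.** *The easy points are orthogonal to the hard points, and*
$$\langle a_j,a_{j'}\rangle\le0\ \ (j\ne j'),\qquad\langle a_j,b_i\rangle=-12\gamma\mu,\qquad\langle b_i,b_{i'}\rangle\le\frac{\delta_{ii'}}4-\frac1{8k}.$$
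*In particular, an unseen hard point has nonpositive inner product with every nonnegative combination of the points already seen.*

*Proof.* The three inner products equal $20\gamma^2-\frac1{4J}$, $4\gamma\mu-16\gamma\mu$ and $20\mu^2+\frac14(\delta_{ii'}-\frac1k)$. Now use $20\gamma^2\le\frac1{4J}$ and $20\mu^2\le\frac1{8k}$. ∎

The parameters depend on which term of (1) dominates.

**Case A: $\Lambda_n\le16/\mu$.** Take $\gamma=\mu$, $\pi=0$ and $\eta=\min\{\varepsilon,k/(8n)\}$.

**Case B: $\Lambda_n>16/\mu$.** Take
$$\gamma=\frac2{\Lambda_n},\qquad\pi=\frac J{16n},\qquad\kappa=24\gamma\mu,\qquad\eta=\min\Big\{\varepsilon,\frac{\pi\kappa k}{2048}\Big\}.\tag{5}$$
Here $\gamma<\mu/8$ and $\kappa\le\kappa k\le1$. Since $1/\gamma<\Lambda_n$, the definition of $\Lambda_n$ forces
$$nF(\gamma)\ge\Lambda_n^2=4/\gamma^2,\tag{6}$$
which gives (4). The lower bounds on $J$ and $k$ give $\pi\kappa k\ge\Lambda_n/(70000\,\mu n)$.

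In both cases, for a universal constant $c_1>0$,
$$\eta/\varepsilon\ge c_1\rho_n.\tag{7}$$

### 2.3 Learning Dynamics

Throughout this subsection we are in Case B, and $\theta_t$ is given by (2).

Before round $t$, select a set $S_t\subset\{1,\dots,J\}$ of size $J/2$ as a function of $\mathbf z_1,\dots,\mathbf z_{t-1}$. Whenever possible, let it consist of indices of unseen points $a_j$. Call round $t$ *marked* if $\mathbf z_t=a_j$ for some $j\in S_t$.

Given $\mathcal F_{t-1}$, the round is marked with probability $\pi/2$, and it shows $b_i$ with probability $\eta/k$. These probabilities are deterministic. Hence the statuses of the rounds (marked, $b_1,\dots,b_k$, or other) are i.i.d. and independent of $\mathcal F_0$. Define
$$M_t=\sum_{j\le t,\ j\text{ marked}}c_j,\qquad B_{i,t}=\sum_{j\le t,\ \mathbf z_j=b_i}c_j\psi(\langle w_j,\mathbf z_j\rangle),\qquad D_t=\kappa M_t+\frac1{2k}\sum_{i=1}^kB_{i,t}.$$

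**Lemma 2.3.** *On an event $\Omega$ of probability at least $7/8$,*
$$\langle\theta_t,b_i\rangle\le\tfrac14(B_{i,t}-D_t)\qquad\text{for all }i\le k,\ t\le n.$$

*Proof.* Let $\Omega$ be the event that at most $J/2$ hard majority examples are drawn. Their expected number is $J/16$, so $\mathbb P(\Omega^c)\le1/8$.

On $\Omega$, every marked example is unseen when it arrives. By Lemma 2.2, its factor $\psi(\langle w_j,\mathbf z_j\rangle)$ is at least $1/2$. The hard majority points therefore have total coefficient at least $M_t/2$ in $\theta_t$. Applying Lemma 2.2 again,
$$\langle\theta_t,b_i\rangle\le\frac{B_{i,t}}4-\frac1{8k}\sum_{i'}B_{i',t}-6\gamma\mu M_t=\frac{B_{i,t}-D_t}4.\qquad∎$$

**Proposition 2.4.** *For a scheduled method, $\mathbb P(\langle\theta_n,b_i\rangle>0)\le1/4$ for every $i$.*

*Proof.* Let $C_i=\sum_{t:\,\mathbf z_t=b_i}c_t\ge B_{i,n}$, and let $R=C_i/(C_i+M_n)$, with $0/0=0$. Let $I$ be the set of rounds that are marked or show $b_i$.

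Condition on $\mathcal F_0$ and $I$. The denominator $\sum_{t\in I}c_t$ is then fixed, and each round in $I$ shows $b_i$ with probability $\frac{\eta/k}{\eta/k+\pi/2}$. Thus $\mathbb ER\le2\eta/(k\pi)$.

On $\Omega$, the inequality $\langle\theta_n,b_i\rangle>0$ requires $C_i>\kappa M_n$, and hence $R\ge\kappa/2$. By Markov's inequality and (5),
$$\mathbb P(\langle\theta_n,b_i\rangle>0)\le\frac18+\frac{4\eta}{k\pi\kappa}\le\frac18+\frac1{512}.\qquad∎$$

An adaptive method can get one point $b_i$ right by raising its learning rate until that point arrives, and then stopping. The next result shows that it cannot get most of them right at the same time.

**Proposition 2.5.** *Suppose $k\ge8\ln(24n)$. For any one-pass gradient method, with probability at least $3/4$, each of $\theta_0,\dots,\theta_n$ classifies at most $k/2$ of the points $b_i$ correctly.*

*Proof.* We use the scale-free potential
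$$N_t=\sum_{i=1}^k\frac{B_{i,t}}{B_{i,t}+D_t}.$$
If $D_t=0$, then all $B_{i,t}$ vanish and we set $N_t=0$. By Lemma 2.3, on $\Omega$ each correctly classified $b_i$ contributes more than $1/2$ to $N_t$. It therefore suffices to prove that $\mathbb P(\max_{t\le n}N_t\ge k/4)\le1/8$.

**Step 1: Small potential.** A round showing $b_i$ raises the $i$th term by at most 1 and raises no other term. A marked round raises no term. Other rounds leave $N$ unchanged. If $N_{t-1}<k/8$, it follows that
$$\mathbb E[e^{N_t}\mid\mathcal F_{t-1}]\le e^{N_{t-1}}+2e^{k/8}.\tag{8}$$

**Step 2: Large potential.** Suppose $N_{t-1}\ge k/8$, so that $D_{t-1}>0$. Put
$$v_i=B_{i,t-1}/D_{t-1},\qquad\omega=\min\{1,c_t/D_{t-1}\}.$$
These quantities are $\mathcal F_{t-1}$-measurable, and $\sum_iv_i\le2k$.

A round showing $b_i$ adds at most $c_t$ to $B_i$ and does not decrease $D$. It therefore raises $N$ by at most $\omega$.

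A marked round multiplies $D$ by at least $1+\kappa\omega$. It therefore lowers $N$ by at least
$$\sum_i\frac{\kappa\omega v_i}{(1+v_i)(1+v_i+\kappa\omega)}\ge\frac{\kappa\omega}2\sum_i\frac{v_i}{(1+v_i)^2}\ge\frac{\kappa\omega}2\cdot\frac{N_{t-1}^2}{\sum_iv_i}\ge\frac{\kappa k\omega}{256}.$$
The middle inequality is Cauchy–Schwarz. On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Together with (5), this gives
$$\mathbb E[e^{N_t-N_{t-1}}\mid\mathcal F_{t-1}]\le1+2\eta\omega-\frac\pi2\cdot\frac{\kappa k\omega}{512}\le1.$$
So (8) holds in this case too.

**Step 3: Stopping.** By (8), $e^{N_t}-2te^{k/8}$ is a supermartingale. Stop it when $N_t$ first reaches $k/4$, or at time $n$. This yields
$$\mathbb P\Big(\max_{t\le n}N_t\ge k/4\Big)\le(1+2ne^{k/8})e^{-k/4}\le3ne^{-k/8}\le\frac18.\qquad∎$$

### 2.4 Conclusion of the Proof

*Proof of Theorem 1.1(i)–(iii).* Part (i) follows from Proposition 2.1 and $\mathcal E_{\rm min}\le1$.

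In Case A, the expected number of hard minority examples is at most $k/8$. With probability at least $3/4$, at least half of the $b_i$ are never seen. By Lemma 2.2, every nonnegative combination of the sample then has $\mathcal E^{01}_{\rm min}\ge\eta/(2\varepsilon)$. With (7), this proves (ii) and (iii). It also proves (iv) in this case, since full-batch iterates are such combinations.

In Case B, Proposition 2.4 gives $\mathbb E\,\mathcal E^{01}_{\rm min}(\theta_n)\ge3\eta/(4\varepsilon)$ for scheduled methods. The hypothesis of (iii) implies $k\ge8\ln(24n)$. Proposition 2.5 then gives $\min_t\mathcal E^{01}_{\rm min}(\theta_t)\ge\eta/(2\varepsilon)$ with probability at least $3/4$. Both claims follow from (7). ∎

## 3 Generalization Gap

We now compare the error under $P$ with the error under the balanced test distribution $\frac12(P_{\rm maj}+P_{\rm min})$. Fix $\mu$, let $F(\gamma)=\gamma^\beta$ with $\beta>0$, and take
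$$n=\lfloor\varepsilon^{-(2+\beta)/(1+\beta)}\rfloor.$$
Then $\rho_n=1$. On the distribution of Theorem 1.1(ii), three things hold as $\varepsilon\to0$.

- The expected number of minority examples is of order $\varepsilon^{-1/(1+\beta)}$, which diverges.
- By Proposition 2.1, the SGD of part (i) has expected error $O(\varepsilon^{\beta/(1+\beta)})$ under $P$, which vanishes.
- Every scheduled method has expected balanced error at least $c_0/2$.

The gap therefore persists long after the minority has been sampled often enough to be learned on its own.

With group labels, discarding data removes the superlinear cost. Keep every minority example, and keep each majority example with probability $\varepsilon/(1-\varepsilon)$. The retained examples are i.i.d. from a member of $\mathcal P(\frac12,\mu,F)$.

Since $\Lambda_n\le\max\{16,\sqrt n\}$, Theorem 1.1(i) reaches minority error $\delta$ with $O((\mu\delta)^{-2})$ retained examples. These cost $O(\varepsilon^{-1}(\mu\delta)^{-2})$ draws in expectation. For $F\equiv1$ and $\delta<c_0$, a scheduled method on the full stream needs $\Omega(\varepsilon^{-2}(\mu\delta)^{-2})$ draws in the worst case.

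**Conclusion:** Subsampling can save a factor of order $1/\varepsilon$ in data, and no preset tuning of one-pass training recovers that factor.

## 4 Closing the Gap without Group Labels

Sleeping-experts methods give group-wise guarantees by keeping an expert for each candidate group (Blum and Lykouris, 2020). Here the candidates would be all sets $\{|\langle u,\mathbf x\rangle|\ge\mu\}$. We avoid enumerating them with a lift in which an example of margin $m$ counts only $m^{q-1}$.

On the lifted examples we run matrix Winnow (Warmuth, 2007), with the logarithmic update of Cesa-Bianchi et al. (2007). Kernel implementations of such matrix updates go back to Kuzmin and Warmuth (2007).

Regard $\varphi(\mathbf x)=\mathbf x^{\otimes(q/2-1)}$ and $\chi(\mathbf x)=\mathbf x^{\otimes(q/2)}$ as orthogonal vectors in the direct sum of the two tensor spaces. Put
$$X(\mathbf x)=\varphi(\mathbf x)\chi(\mathbf x)^\top+\chi(\mathbf x)\varphi(\mathbf x)^\top,\qquad\lambda=\tfrac12n^{-1/q},\qquad A_0=0.$$
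The operator norm of $X(\mathbf x)$ is at most 1. A symmetric matrix $A$ defines the score $f_A(\mathbf x)=\operatorname{tr}(e^AX(\mathbf x))$. Round $t$ is a *mistake* if $y_tf_{A_{t-1}}(\mathbf x_t)\le0$, and in that case we update
$$A_t=A_{t-1}+\ln\big(I+\lambda y_tX(\mathbf x_t)\big).$$
Otherwise $A_t=A_{t-1}$. The output is $f_{A_\tau}$, with $\tau$ independent and uniform on $\{0,\dots,n-1\}$. Its error is $\mathcal E^{01}_{\rm min}=P_{\rm min}(yf_{A_\tau}(\mathbf x)\le0)$.

The matrices $A_t$ and $X(\mathbf x_t)$ are supported on the span of the at most $2n$ vectors $\varphi(\mathbf x_j),\chi(\mathbf x_j)$. The inner products of these vectors are zero or powers of $\langle\mathbf x_i,\mathbf x_j\rangle$. The tensors therefore never need to be formed, and the score is computed by an eigendecomposition in that span.

*Proof of Theorem 1.2.* Normalize $u$ to unit length, which can only increase the margins. Let $U=(\varphi(u)+\chi(u))/\sqrt2$. We work in the span of $U$ and the lifted examples, which has dimension at most $2n+1$.

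**Step 1: The trace does not increase.** The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices $A,B$ (Golden, 1965; Thompson, 1965). On a mistake it gives
$$\operatorname{tr}e^{A_t}\le\operatorname{tr}e^{A_{t-1}}+\lambda y_tf_{A_{t-1}}(\mathbf x_t)\le\operatorname{tr}e^{A_{t-1}}.$$
Hence $\operatorname{tr}e^{A_n}\le2n+1$. Since $U$ is a unit vector, $U^\top A_nU\le\ln(2n+1)$.

**Step 2: Progress along $U$.** For an example of margin $m\in(0,1]$, since $q$ is even,
$$y\,U^\top XU=m^{q-1},\qquad\|XU\|^2\le\tfrac12(m^q+m^{q-2})\le m^{q-2}.$$
Apply $\ln(1+v)\ge v-v^2$, valid for $|v|\le\frac12$, to the eigenvalues of $\lambda yX$. With Step 1, this gives
$$\sum_{t\text{ a mistake}}m_t^{q-2}(m_t-\lambda)\le\frac{\ln(2n+1)}\lambda.\tag{9}$$

**Step 3: Counting mistakes.** Let $K$ be the number of mistakes with $m_t\ge\mu$. Every term of (9) is at least $-\lambda^{q-1}$. If $\mu\ge2\lambda$, each of the $K$ counted terms is at least $\mu^{q-1}/2$. Therefore
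$$K\le2\mu^{1-q}\Big(\frac{\ln(2n+1)}\lambda+n\lambda^{q-1}\Big)\le5\ln(2n+1)\,n^{1/q}\mu^{1-q}.$$
If $\mu<2\lambda$, the last expression exceeds $n$, so it still bounds $K$.

Finally, each example is independent of the matrix used to classify it, and every minority example has margin at least $\mu$. Hence $\mathbb EK\ge\varepsilon n\,\mathbb E\,\mathcal E^{01}_{\rm min}$. ∎

## References

- F. Bachoc, J. Bolte, R. Boustany, and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. arXiv:2505.13122, 2025.
- A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
- K. Chaudhuri, K. Ahuja, M. Arjovsky, and D. Lopez-Paz. Why does throwing away data improve worst-group error? *ICML*, 2023.
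- E. Francazi, M. Baity-Jesi, and A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. *ICML*, 2023.
- S. Golden. Lower bounds for the Helmholtz function. *Physical Review*, 137, 1965.
- M. Kühn, Y. Thelge, and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
- D. Kuzmin and M. K. Warmuth. Online kernel PCA with entropic matrix updates. *ICML*, 2007.
- T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
- C. Lezane, F. Bachoc, J. Bolte, and J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421, 2026.
- Y. Liu, Z. Liu, C. Pehlevan, and J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.
- B. A. Lompo and P. Kenfack. Impact of spurious correlation on gradient descent dynamics and generalization. Manuscript.
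- A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- S. Sagawa, A. Raghunathan, P. W. Koh, and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.
- C. J. Thompson. Inequality with applications in statistical mechanics. *Journal of Mathematical Physics*, 6, 1965.
- K. A. Wang, N. S. Chatterji, S. Haque, and T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? *ICLR*, 2022.
- M. K. Warmuth. Winnowing subspaces. *ICML*, 2007.

## Appendix

### A Full-Batch Descent with Any Number of Epochs

*Proof of Theorem 1.1(iv).* Case A was treated in Section 2.4. In Case B, keep $\gamma=2/\Lambda_n<1/128$.

**Step 1: The distribution.** In the table of Section 2.2, replace the "other coordinates" of both hard rows by $\frac12e_l$, with $l$ uniform on $\{1,\dots,16n^2\}$. Give these two rows total masses
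$$\pi=\frac1{160\gamma^2n},\qquad\eta=\min\Big\{\varepsilon,\frac{\gamma\pi}{64\mu}\Big\}.$$
Condition (4) follows from (6). Since $\gamma\pi/\mu=\Lambda_n/(320\mu n)$, inequality (7) again holds with a universal constant.

**Step 2: A typical sample.** Let $n_a$ and $n_b$ count the hard majority and hard minority examples. Consider three events.

- Their indices $l$ are all distinct. This fails with probability at most $1/32$.
- $n\pi/2\le n_a\le2n\pi$. Since $n\pi\ge100$, Chebyshev's inequality bounds the failure probability by $1/25$.
- $n_b\le8n\eta$. This fails with probability at most $1/8$.

All three hold with probability at least $3/4$. They imply $20\gamma^2n_a\le\frac14$ and $n_b\le\gamma n_a/(4\mu)$.

Call a hard minority test point *fresh* if its index $l$ is absent from the sample. At least half of the hard minority mass is fresh. It remains to show that fresh points always have nonpositive margin. This is immediate if $n_b=0$. Otherwise put $K=3\gamma n_a/(5\mu n_b)\ge2$.

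**Step 3: An invariant region.** By symmetry, each iterate gives a common coefficient $\alpha_a\ge0$ to the hard majority examples and a common coefficient $\alpha_b\ge0$ to the hard minority examples. The margins are as follows.

- A fresh point has margin $Q=20\mu^2n_b(\alpha_b-K\alpha_a)$.
- A hard minority training point has margin $\alpha_b/4+Q$.
- A hard majority training point has margin at most $(\frac14+20\gamma^2n_a)\alpha_a\le\alpha_a/2$.

One step of size $h\le4$ therefore gives
$$\alpha_a'\ge\alpha_a+\frac hn\psi(\alpha_a/2),\qquad\alpha_b'=\alpha_b+\frac hn\psi\Big(\frac{\alpha_b}4+20\mu^2n_b(\alpha_b-K\alpha_a)\Big).$$
The second expression is nondecreasing in $\alpha_b$, because $|\psi'|\le\frac14$ and $\frac14+20\mu^2n_b\le n$. If $\alpha_b\le K\alpha_a$, it follows that
$$\alpha_b'\le K\alpha_a+\frac hn\psi(K\alpha_a/4)\le K\alpha_a+\frac hn\psi(\alpha_a/2)\le K\alpha_a'.$$
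Both coefficients start at zero, so $Q\le0$ at every iteration. Hence $\mathcal E^{01}_{\rm min}\ge\eta/(2\varepsilon)$ throughout, and (7) concludes the proof. ∎

### B The Planar Model

*Proof of Theorem 1.4.* Let $a=(1,2)$, $b=(1,-2)$, $V_j=\langle\theta_j,a\rangle$, $W_j=\langle\theta_j,b\rangle$ and $H=ht\ge1$. Write $\bar v=1+\max(v,0)$. Uniformly in $v\in\mathbb R$,
$$e(v):=\int_0^1\psi(vr)\,dr\asymp\bar v^{-1},\qquad g(v):=\int_0^1r\,\psi(vr)\,dr\asymp\bar v^{-2}.$$
For $v\le1$ this holds because $\psi(1)\le\psi(vr)\le1$. For $v\ge1$ it follows from the substitution $r\mapsto r/v$.

The two group errors are $e(V_t)$ and $e(W_t)$. Set $\alpha_j=(1-\varepsilon)g(V_j)$ and $\beta_j=\varepsilon g(W_j)$. The population loss satisfies $-\nabla\mathcal L(\theta_j)=\alpha_ja+\beta_jb$, so
$$V_{j+1}=V_j+h(5\alpha_j-3\beta_j),\qquad W_{j+1}=W_j+h(5\beta_j-3\alpha_j).$$
Below, $C$ is a universal constant that may change from line to line.

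**Step 1: Lower bounds on the errors.** We have $\bar V_{j+1}\le\bar V_j+Ch\bar V_j^{-2}$. Since $h\le1$ and $\bar V_j\ge1$, this implies $\bar V_{j+1}^3\le\bar V_j^3+Ch$. Thus $\bar V_j\le CH^{1/3}$ for all $j\le t$.

The sequence $W$ increases at step $j$ only if $5\beta_j>3\alpha_j$. This requires
$$\bar W_j\le C\sqrt\varepsilon\,\bar V_j\le C\sqrt\varepsilon H^{1/3}.$$
Each increase is at most 2, so $\bar W_t\le C\max\{1,\sqrt\varepsilon H^{1/3}\}$. Both lower bounds follow from $e(v)\asymp\bar v^{-1}$.

**Step 2: Upper bounds on the errors.** Adding the two recursions and using Step 1 gives
$$h\sum_{j<t}(\alpha_j+\beta_j)=\tfrac12(V_t+W_t)\le CH^{1/3}.$$
The Hessian of $\mathcal L$ lies between $0$ and $\frac5{12}I$. We can write $\nabla\mathcal L(\theta_{j+1})=(I-h\Sigma_j)\nabla\mathcal L(\theta_j)$, where $\Sigma_j$ is an average of Hessians. The gradient norm is therefore nonincreasing.

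Moreover, $\alpha_j+\beta_j\le\|\nabla\mathcal L(\theta_j)\|\le\sqrt5(\alpha_j+\beta_j)$. Consequently $H(\alpha_t+\beta_t)\le CH^{1/3}$, that is,
$$\bar V_t^{-2}+\varepsilon\bar W_t^{-2}\le CH^{-2/3}.$$
Hence $e(V_t)\le CH^{-1/3}$ and $e(W_t)\le\min\{1,C\varepsilon^{-1/2}H^{-1/3}\}$. ∎
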